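\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\xdag}{x^\dagger}
\newcommand{\yd}{y^\delta}
\newcommand{\xld}{x_\lambda^\delta}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\1}{\ell^1}
\newcommand{\2}{\ell^2}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{\bf The possible H\"older rates along the discrepancy curve\\
of elastic-net regularization with quasi-sparse solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
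\maketitle

\begin{abstract}
Let $A$ be an injective bounded linear operator from $\2$ into a Hilbert space, and let the ill-posed equation $Ax=y$ have a nonzero solution $\xdag\in\1$. We regularize it with the elastic-net penalty $\|x\|_{\1}+\frac{\lambda}{2}\|x\|_{\2}^2$ and the discrepancy principle with a constant $\tau>1$. The known rate estimates for non-sparse solutions have the same order for all positive weights $\lambda$. We determine how the true H\"older exponent $\kappa(\lambda)$ of the worst-case $\1$-error can depend on the weight. A function $\kappa:[0,\infty)\to[0,1]$ occurs for some pair $(A,\xdag)$ if and only if each set $\{\kappa>c\}$ is a countable union of closed sets and
\[
\kappa(\lambda)\ge\tfrac12\,(\sup\kappa)\,\min\{\kappa(\lambda_0),\kappa(\lambda_1)\}
\qquad\mbox{whenever }\lambda_0<\lambda<\lambda_1 .
\]
For instance, one weight may give an almost linear rate while no other weight, including that of $\1$-regularization, gives any H\"older rate. The exponent may also be $1$ for rational and $1/2$ for irrational weights. In contrast, variational inequalities with the $\1$-norm as error measure cannot yield an exponent larger than $\inf\kappa$.
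\end{abstract}

\noindent{\bf MSC2020 subject classification:} 65J20, 47A52, 49J40

\medskip
\noindent{\bf Keywords:} Linear ill-posed problems, elastic-net regularization, $\1$-regularization, discrepancy curve, convergence rates, lower bounds.

\section{Introduction}\label{s1}

This paper is concerned with ill-posed linear equations
\begin{equation}\label{eq:op}
Ax=y,\qquad x\in\2,\quad y\in Y,
\end{equation}
in which $A$ is a bounded injective operator from $\2$ into a real Hilbert space $Y$. The solution $\xdag$ is to be recovered from data $\yd$ with $\|\yd-y\|_Y\le\delta$. We have in mind \emph{quasi-sparse} solutions, which belong to $\1$ and have infinitely many nonzero components.

The elastic net of Zou and Hastie \cite{ZH05}, analyzed as a regularization method in \cite{JLS09}, approximates $\xdag$ by solving
\begin{equation}\label{eq:tik}
\frac12\|Ax-\yd\|_Y^2+\alpha P_\lambda(x)\to\min,\qquad
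P_\lambda(x):=\|x\|_{\1}+\frac\lambda2\|x\|_{\2}^2 .
\end{equation}
We call $\lambda\ge0$ the \emph{weight}. It is the reciprocal of the weight $\eta$ in \cite{CHZ17}, so that $\1$-regularization is the case $\lambda=0$. For every weight, the requirement that the residual norm be equal to $\tau\delta$ selects a regularized solution. The corresponding pairs $(\alpha,\lambda)$ form the \emph{discrepancy curve} (cf.~\cite{LPST10}).

For quasi-sparse solutions, Burger, Flemming and Hofmann \cite{BFH13} bounded the $\1$-error of $\1$-regularization by $\Ord(\varphi(\delta))$, with the function $\varphi$ recalled in \eqref{eq:phi} below. Chen, Hofmann and Zou \cite{CHZ17} obtained the bound $\Ord(\varphi(\delta)+\psi(\delta))$ for every fixed $\lambda>0$, where $\psi$ measures the violation of the classical source condition. In the last remark of their Section~5 they point out that this rate is common to the whole discrepancy curve, and they propose to use the free weight for other purposes. Their rate is an upper bound. We ask how much better the true rate can be at individual points of the curve, and what the rate at some weights implies for the others.

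As far as we know, the literature does not answer these questions. The estimate of \cite{BFH13} was refined and extended in \cite{FHV16,FG18}, again by variational inequalities. Miller and Hohage \cite{MH21} proved minimax rates, and converse results for exact data, for weighted $\1$-penalties and operators with two-sided bounds in a weighted $\2$-norm. Flemming \cite{Fle18} proved a converse result for a Bregman-type error measure. These works treat one penalty at a time. Ito, Jin and Takeuchi \cite{IJT11} estimated Bregman distances along the whole discrepancy curve, but under source conditions that fail for quasi-sparse solutions (cf.~\cite[Section~2]{CHZ17}). Closest to the mechanism used here is the elastic irrepresentable condition from statistics (cf.~Jia and Yu \cite{JY10}), which shows that the recovery of a finite support can depend on the weight.

Let $\kappa(\lambda)$ be the H\"older exponent of the worst-case $\1$-error for the weight $\lambda$ and a fixed $\tau>1$. Our main result, Theorem~\ref{thm:main}, characterizes the functions $\kappa$ that occur as $A$ and $\xdag$ vary. They satisfy
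\begin{equation}\label{eq:three}
\kappa(\lambda)\ge\frac{\kappa^*}{2}\min\{\kappa(\lambda_0),\kappa(\lambda_1)\}
\quad\mbox{for }0\le\lambda_0<\lambda<\lambda_1,\qquad \kappa^*:=\sup_{\lambda'\ge0}\kappa(\lambda'),
\end{equation}
and their sets $\{\kappa>c\}$ are of type $F_\sigma$, that is, countable unions of closed sets. Conversely, every function with values in $[0,1]$ and these two properties is realized by a compact operator and a quasi-sparse solution that meet the standing assumptions of \cite{CHZ17}. Thus \eqref{eq:three} is sharp, and it is the only general restriction on the exponents at finitely many weights. The operator is constructed for the prescribed function; we make no claim about particular operators from applications.

The remaining sections are arranged as follows. Section~\ref{s2} contains the assumptions and the optimality conditions. In section~\ref{s3} we show that rates derived from variational inequalities carry over to all weights, and we prove the two necessary conditions. Section~\ref{s4} provides upper and lower error bounds for a finite dimensional model problem. In section~\ref{s5} we assemble such problems to prove the characterization, and we discuss examples.

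\section{Problem setting and basic assumptions}\label{s2}

We write $\|\cdot\|_1$ for the $\1$-norm and $\|\cdot\|$ for all Hilbert space norms, also in finite dimensions. The unit sequences are denoted by $e^{(k)}$, the set of finitely supported sequences by $\ell^0$, and $t_+:=\max\{t,0\}$. We work in the setting of \cite{CHZ17} and exclude the trivial solution.

\begin{assumption}\label{ass}
\begin{itemize}\item[]
\item[(a)] $A:\2\to Y$ is linear, bounded and injective, and its range is not closed.
\item[(b)] $y=A\xdag$ with $0\ne\xdag\in\1$.
\item[(c)] There are $f^{(k)}\in Y$ with $A^*f^{(k)}=e^{(k)}$ for all $k\in\N$.
\end{itemize}
\end{assumption}

Item (c) is not needed for the necessary conditions, but all our examples will satisfy it. The relation $\xi\in\partial P_\lambda(x)$ means that
\begin{equation}\label{eq:sub}
|\xi_k-\lambda x_k|\le1\ \mbox{ for all }k,\qquad
\xi_k-\lambda x_k=\operatorname{sgn}x_k\ \mbox{ if }x_k\ne0 .
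\end{equation}
In particular, $\xi_k<1$ forces $x_k\le0$.

Fix $\tau>1$ and put $\delta_0:=\|y\|/(\tau+1)$. For $0<\delta<\delta_0$ and $\|\yd-y\|\le\delta$ we consider the problem
\begin{equation}\label{eq:mor}
P_\lambda(x)\to\min,\quad\mbox{subject to}\quad \|Ax-\yd\|\le\tau\delta .
\end{equation}
The following standard facts identify its solutions with those on the discrepancy curve.

\begin{proposition}\label{pro:basic}
For every $\lambda\ge0$, problem \eqref{eq:mor} has a unique solution $\xld$. It is the only element with residual norm $\tau\delta$ that solves \eqref{eq:tik} for some $\alpha>0$. The error $h:=\xld-\xdag$ satisfies $\|Ah\|\le(\tau+1)\delta$, and there is $p\in Y$ with $A^*p\in\partial P_\lambda(\xld)$ and
\begin{equation}\label{eq:basic}
(\tau-1)\delta\|p\|+\frac\lambda2\|h\|^2\le P_\lambda(\xdag)-P_\lambda(\xld)\le(1+\lambda\|\xdag\|_\infty)\|h\|_1 .
\end{equation}
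\end{proposition}

\begin{proof}
The feasible set is weakly closed, contains $\xdag$ and does not contain $0$. The sublevel sets of $P_\lambda$ are weakly compact in $\2$, so a minimizer exists. Its residual norm is $\tau\delta$, since otherwise it could be multiplied by a factor less than one. As $A$ is injective, the midpoint of two different minimizers would be a minimizer with smaller residual norm. This proves uniqueness.

Since $\xdag$ is strictly feasible, there is a Lagrange multiplier, and it is positive because $\xld\ne0$. Hence $\xld$ solves \eqref{eq:tik} for some $\alpha>0$. Conversely, a solution of \eqref{eq:tik} with residual norm $\tau\delta$ solves \eqref{eq:mor}. Varying single components in \eqref{eq:tik} gives $A^*p\in\partial P_\lambda(\xld)$ for $p:=(\yd-A\xld)/\alpha$. Therefore
\[
P_\lambda(\xdag)-P_\lambda(\xld)-\frac\lambda2\|h\|^2\ge\langle p,y-A\xld\rangle
=\tau\delta\|p\|+\langle p,y-\yd\rangle\ge(\tau-1)\delta\|p\| .
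\]
The upper bound in \eqref{eq:basic} is the subgradient inequality at $\xdag$, and the bound for $\|Ah\|$ is the triangle inequality.
\end{proof}

We define the worst-case error and its H\"older exponent by
\[
\E_\lambda(\delta):=\sup_{\|\yd-y\|\le\delta}\|\xld-\xdag\|_1,\qquad
\kappa(\lambda):=\sup\{c\ge0:\ \E_\lambda(\delta)=\Ord(\delta^c)\mbox{ as }\delta\to0\},
\]
and call $\kappa$ the \emph{rate profile} of $(A,\xdag)$. It takes values in $[0,1]$, because
\begin{equation}\label{eq:triv}
\tau\delta/\|A\|\le\E_\lambda(\delta)\le P_\lambda(\xdag)+\|\xdag\|_1=:H_\lambda .
\end{equation}
Here the first inequality follows by taking $\yd=y$.

\begin{remark}
The two-sided discrepancy principle admits all residual norms in $[\tau_1\delta,\tau_2\delta]$. If $\tau_1>1$, each admitted solution solves \eqref{eq:mor} with $\tau=\tau_1$ and a noise level in $[\delta,\tau_2\delta/\tau_1]$. The worst error over all data and all admitted parameters thus has the exponent $\kappa(\lambda)$ that belongs to $\tau=\tau_1$.
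\end{remark}

\section{Comparison of convergence rates for different weights}\label{s3}

Throughout this section Assumption~\ref{ass} is in force. An index function is a continuous, strictly increasing function on $[0,\infty)$ that vanishes at zero. We first explain why the usual variational inequalities cannot distinguish between weights.

\begin{proposition}\label{pro:vi}
Suppose that there are $\lambda_0\ge0$, $c_0>0$ and a concave index function $g$ with
\begin{equation}\label{eq:vi}
c_0\|x-\xdag\|_1\le P_{\lambda_0}(x)-P_{\lambda_0}(\xdag)+g(\|A(x-\xdag)\|)\quad\mbox{for all }x\in\1 .
\end{equation}
Then $\E_\lambda(\delta)=\Ord(g(\delta))$ for every $\lambda\ge0$.
\end{proposition}

\begin{proof}
Let $h=\xld-\xdag$ and $0<\theta<1$. The range of $A^*$ is dense in $\2$, so $\|\xdag-A^*v\|\le\theta$ for some $v\in Y$. By convexity, $P_\lambda(\xdag+\theta h)\le P_\lambda(\xdag)$. Inserting $x=\xdag+\theta h$ into \eqref{eq:vi} and using \eqref{eq:triv}, we find
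\begin{align*}
c_0\theta\|h\|_1&\le|\lambda_0-\lambda|\Big(\theta|\langle\xdag,h\rangle|+\frac{\theta^2}{2}\|h\|^2\Big)+g(\|Ah\|)\\
&\le|\lambda_0-\lambda|\Big(\theta^2(1+H_\lambda)\|h\|_1+\|v\|\,\|Ah\|\Big)+g(\|Ah\|).
\end{align*}
For a fixed small $\theta$, the term with $\|h\|_1$ is absorbed by the left-hand side. The claim follows from $\|Ah\|\le(\tau+1)\delta$ and the concavity of $g$.
\end{proof}

By \cite[Theorem~5.2]{BFH13}, inequality \eqref{eq:vi} holds with $\lambda_0=0$, $c_0=1$ and $g=2\varphi$, where
\begin{equation}\label{eq:phi}
\varphi(t):=\inf_{n\in\N}\Big(\sum_{k>n}|\xdag_k|+t\sum_{k\le n}\|f^{(k)}\|\Big).
\end{equation}
On the discrepancy curve the term $\psi$ can therefore be dropped from the rate of \cite{CHZ17}. On the other hand, no choice of $g$ in \eqref{eq:vi} can prove an exponent larger than $\inf\kappa$.

We now assume only a convergence rate. The next lemma uses the splitting from \cite[Lemma~5.1]{BFH13}. An inequality of the same type was derived in \cite[Lemma~13]{MH21} from the membership of $\xdag$ in a weak sequence space.

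\begin{lemma}\label{lem:inter}
Let $0<c<\kappa^*$ and $\lambda\ge0$. There is a constant $C$ such that $\|h\|_1\le C\|h\|^c$ for all $h\in\1$ with $P_\lambda(\xdag+h)\le P_\lambda(\xdag)$ and $\|h\|<\delta_0$.
\end{lemma}

\begin{proof}
Choose a weight $\lambda'$ with $\E_{\lambda'}(t)\le Ct^c$ for all $0<t<\delta_0$. We may assume that $t:=\|h\|>0$. Consider the regularized solution for the weight $\lambda'$, the noise level $t$ and the data $y$. Let $S$ be its support and $p$ the element from Proposition~\ref{pro:basic}. By \eqref{eq:sub} we have $|[A^*p]_k|\ge1$ on $S$. Together with \eqref{eq:basic} this gives
\[
|S|^{1/2}\le\|A\|\,\|p\|\le Ct^{c-1},\qquad \sum_{k\notin S}|\xdag_k|\le\E_{\lambda'}(t)\le Ct^c .
\]
The hypothesis on $h$ implies $\|\xdag+h\|_1-\|\xdag\|_1\le\lambda\|\xdag\|\,t$. Hence
\[
\|h\|_1\le\|\xdag+h\|_1-\|\xdag\|_1+2\sum_{k\in S}|h_k|+2\sum_{k\notin S}|\xdag_k|
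\le\lambda\|\xdag\|\,t+2|S|^{1/2}t+Ct^c\le Ct^c .\qedhere
\]
\end{proof}

\begin{proposition}\label{pro:nec}
Every rate profile $\kappa$ satisfies \eqref{eq:three}, and $\{\kappa>c\}$ is an $F_\sigma$-set for every $c\ge0$.
\end{proposition}

\begin{proof}
Let $\lambda_0<\lambda<\lambda_1$ and $0<c'<\min\{\kappa(\lambda_0),\kappa(\lambda_1)\}$; if this minimum is zero, \eqref{eq:three} is trivial. The penalty $P_\lambda$ is a convex combination of $P_{\lambda_0}$ and $P_{\lambda_1}$, and the three problems \eqref{eq:mor} have the same feasible set. Thus \eqref{eq:basic} yields
\[
\frac\lambda2\|\xld-\xdag\|^2
\le\max_{i=0,1}\big(P_{\lambda_i}(\xdag)-P_{\lambda_i}(\xld)\big)
\le\max_{i=0,1}\big(P_{\lambda_i}(\xdag)-P_{\lambda_i}(x_{\lambda_i}^\delta)\big)\le C\delta^{c'} .
\]
Since $\lambda>0$, Lemma~\ref{lem:inter} gives $\E_\lambda(\delta)=\Ord(\delta^{cc'/2})$ for all $0<c<\kappa^*$. This proves \eqref{eq:three}.

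Next fix $\delta$ and $\yd$, and let $\lambda_j\to\lambda$. The elements $x_{\lambda_j}^\delta$ are bounded in $\1$. If a subsequence converges weakly in $\2$ to $\bar x$, then $\bar x$ is feasible, and along this subsequence
\[
P_\lambda(\bar x)\le\liminf P_{\lambda_j}(x_{\lambda_j}^\delta)\le\lim P_{\lambda_j}(\xld)=P_\lambda(\xld).
\]
So $\bar x=\xld$, and the whole sequence converges weakly to $\xld$. It follows that $\|\xld-\xdag\|_1$, and hence the supremum $\E_\lambda(\delta)$, is lower semi-continuous in $\lambda$. Consequently
\[
\{\kappa>c\}=\bigcup_{j\in\N}\big\{\lambda\ge0:\ \E_\lambda(\delta)\le j\,\delta^{c+1/j}\mbox{ for all }0<\delta<\delta_0\big\}
\]
is a countable union of closed sets.
\end{proof}

\section{A finite dimensional model problem}\label{s4}

In this section we construct a problem in which convergence is slow for the weights in a prescribed interval and faster on both sides of it. The following data are given:
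\begin{itemize}
\item numbers $M\ge1$ and $0<B\le1/(4M)$;
\item a compact interval $J$ and an open interval $U$ with $J\subset U\subset[-M,M]$, and a labelling of the two components of $\R\setminus U$ as $U^+$ and $U^-$, in either order;
\item exponents $d,r,s$ with
\begin{equation}\label{eq:exp}
0<d\le r<s<\min\{2r,\ 1+d-r\}.
\end{equation}
\end{itemize}
Choose $\lambda_2$ strictly between $J$ and $U^+$, and $\lambda_3$ strictly between $J$ and $U^-$. Let $b_2:=\frac12$ if $U^+$ lies to the right of $J$, and $b_2:=-\frac12$ otherwise. Let $b_3:=-b_2$. For $i=2,3$ we set
\[
c_i:=1-b_i(1+\lambda_iB)\in[\tfrac13,2],\qquad \gamma_i(\lambda):=b_iB(\lambda-\lambda_i),
\]
so that
\begin{equation}\label{eq:id}
b_i(1+\lambda B)+c_i=1+\gamma_i(\lambda).
\end{equation}
There is a number $m>0$ such that
\begin{equation}\label{eq:marg}
\begin{aligned}
\gamma_2&\ge3m\ \mbox{ on }U^+,&\qquad \gamma_2&\le-3m\ \mbox{ on }J,\\
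\gamma_3&\ge3m\ \mbox{ on }U^-,&\qquad \gamma_3&\le-3m\ \mbox{ on }J\cup U^+ .
\end{aligned}
\end{equation}

The last parameter is a small number $\varrho>0$, which will be the critical noise level. We put
\[
a:=\varrho^s,\qquad L:=\varrho^d,\qquad \eps:=a/L,\qquad \sigma:=\varrho/a,\qquad N:=\lceil\varrho^{2(d-r)}\rceil .
\]
By \eqref{eq:exp} we have, as $\varrho\to0$,
\begin{equation}\label{eq:lim}
\eps\sqrt N\to0,\qquad \sigma\sqrt N\to0,\qquad L/N=o(\eps),\qquad \varrho=o(L/N).
\end{equation}
The last relation follows from the first two, since $\varrho=\eps\sigma L$.

We write elements of $\R^{3+2N}$ as $x=(x_1,x_2,x_3,u,w)$ with $u,w\in\R^N$, and abbreviate $t:=\sum_{k=1}^Nu_k$ and $\one:=(1,\dots,1)\in\R^N$. The exact solution and the operator of the model problem are
\begin{equation}\label{eq:D}
z:=\Big(B,\,a,\,0,\,0,\,\frac LN\one\Big),\qquad
Dx:=\begin{pmatrix}
x_1+b_2x_2+b_3x_3\\
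c_2x_2+c_3x_3+\eps t\\
w+\frac{1-\eps}{N}\,t\,\one\\
\sigma x_2\\
\varrho\,x
\end{pmatrix}.
\end{equation}
We refer to the five entries of $Dx$ as rows. The fifth row makes $D$ injective. For small $\varrho$ we have $\|D\|\le4$ and $\|z\|_1\le2B$.

The idea is that the value $c_2a$ of the second row can be produced by $x_2$, by $x_3$ or by $u$. The first of these is the cheapest for $\lambda\in U^+$, the second for $\lambda\in U^-$, and the third for $\lambda\in J$. The use of $x_3$ causes an error of order $a$, and the use of $u$ causes the much larger error $L$. Spreading $u$ over $N$ almost identical columns, as in the grouping effect of \cite{ZH05}, keeps the quadratic cost of this error small.

\begin{lemma}\label{lem:block}
There is a constant $C_M$, depending only on $M$, such that the following holds when $\varrho$ is sufficiently small in terms of the other data. Let $\lambda\in[0,M]$ and $\delta\in(0,1]$. Suppose that $x$ and $p$ satisfy, with $h:=x-z$ and $\Delta:=P_\lambda(z)-P_\lambda(x)$,
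\begin{equation}\label{eq:hyp}
D^*p\in\partial P_\lambda(x),\qquad \|Dh\|\le M\delta,\qquad \delta\|p\|\le M(\Delta+M\delta).
\end{equation}
\begin{itemize}
\item[(a)] We have $\|h\|_1\le C_M\,\delta^{\vartheta(\lambda)}$, where
\[
\vartheta(\lambda):=\begin{cases} d&\mbox{if }\lambda\in U,\\ \min\{s,d/r\}&\mbox{if }\lambda\in U^-,\\ d/r&\mbox{if }\lambda\in U^+.\end{cases}
\]
\item[(b)] Suppose also that $\lambda\in J$, $\delta=\varrho$, and $P_\lambda(x)\le P_\lambda(\tilde z)+M\varrho$ for all $\tilde z$ with $\|D(\tilde z-z)\|\le\varrho$. Then $\|h\|_1\ge\varrho^{\,d+1/M}$.
\end{itemize}
\end{lemma}

\begin{proof}
Constants $C$ depend only on $M$. The symbol $o(\cdot)$ refers to $\varrho\to0$ with the other data fixed, uniformly in $\lambda,\delta,x,p$. Note that \eqref{eq:hyp} implies $\Delta\ge-M\delta$.

\smallskip\noindent\emph{Step 1: estimates for all weights.}
The first row gives $|h_1|\le M\delta+\frac12(|h_2|+|h_3|)$. By convexity and $\lambda B\le\frac14$, the first component therefore contributes at least
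\begin{equation}\label{eq:first}
(1+\lambda B)h_1\ge-2M\delta-\tfrac34(|h_2|+|h_3|)
\end{equation}
to $P_\lambda(x)-P_\lambda(z)=-\Delta$. Since $a\le L\le1$, the other components together contribute at least $\|h\|_1-|h_1|-CL$. We conclude that
\begin{equation}\label{eq:E0}
\|h\|_1\le C(L+\delta).
\end{equation}

For a finer estimate let $\hat a:=\min\{a,(-h_2)_+\}$. Then $|x_2|-a=|h_2|-2\hat a$ and $\frac12(x_2^2-a^2)\ge-a\hat a$. So the second component contributes at least $|h_2|-3\hat a$ to $-\Delta$. The components $x_3$ and $u$ contribute at least $|h_3|+\|u\|_1$. The third row gives
\begin{equation}\label{eq:row3}
\Big\|w-\frac{L-(1-\eps)t}{N}\one\Big\|_1\le M\sqrt N\delta ,
\end{equation}
and $(1+\lambda L/N)(1-\eps)\le1-\eps/2$ by \eqref{eq:lim}. Hence $w$ contributes at least
\[
\Big(1+\frac{\lambda L}{N}\Big)\Big(\sum_kw_k-L\Big)\ge-\Big(1-\frac\eps2\Big)t_+-C\sqrt N\delta .
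\]
Adding these bounds to \eqref{eq:first}, we obtain
\begin{equation}\label{eq:E1}
\Delta+\tfrac14(|h_2|+|h_3|)+(\|u\|_1-t_+)+\tfrac\eps2\,t_+\le3\hat a+C\sqrt N\delta .
\end{equation}
Apart from $\Delta\ge-M\delta$, all terms on the left are nonnegative. With the bound for $|h_1|$, with \eqref{eq:row3} and with $|t|\le\|u\|_1$ it follows that
\begin{equation}\label{eq:E2}
\|h\|_1\le C\big(t_++\hat a+\sqrt N\delta\big).
\end{equation}
The fourth row gives
\begin{equation}\label{eq:ahat}
\hat a\le\min\{a,M\delta/\sigma\}\le M\delta^s .
\end{equation}
As $\sqrt N\le1/\sigma$, the right-hand side of \eqref{eq:E1} is at most $C\delta/\sigma$. Thus \eqref{eq:hyp} and \eqref{eq:E2} yield
\begin{equation}\label{eq:E3}
\|p\|\le C/\sigma,\qquad \|h\|_1\le C\delta/(\eps\sigma)=C\delta\varrho^{d-1}.
\end{equation}
Using \eqref{eq:E3} for $\delta\le\varrho$ and \eqref{eq:E0} for $\delta\ge\varrho$, we get $\|h\|_1\le C\delta^d$. This is (a) for $\lambda\in U$. If $\delta\ge\varrho^r$, then \eqref{eq:E0} gives $\|h\|_1\le C\delta^{d/r}$, which implies (a) for $\lambda\in U^\pm$. From now on we assume that $\delta\le\varrho^r$, as is also the case in (b). Then
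\begin{equation}\label{eq:small}
\sqrt N\delta\le2\delta^{d/r},\qquad \|h\|_1\le CL=o(1).
\end{equation}

\smallskip\noindent\emph{Step 2: the optimality condition.}
Split $p=(p_1,\dots,p_5)$ according to the rows of $D$, and write $D^*p=(\xi_1,\xi_2,\xi_3,\xi^u,\xi^w)$. Let $\bar\xi$ be the mean of the components of $\xi^w$. By \eqref{eq:E3}, the fifth row changes each component of $D^*p$ by at most $\varrho\|p\|\le Ca=o(\eps)$. By \eqref{eq:small} we have $x_1=B+o(1)>0$, so $p_1=1+\lambda B+o(1)$. In view of \eqref{eq:id},
\begin{align}
\xi_2&=1+\gamma_2(\lambda)+c_2(p_2-1)+\sigma p_4+o(1),\label{eq:k2}\\
\xi_3&=1+\gamma_3(\lambda)+c_3(p_2-1)+o(1),\label{eq:k3}\\
\xi^u_k&=1+\eps(p_2-1)+(1-\eps)(\bar\xi-1)+o(\eps),\qquad k=1,\dots,N.\label{eq:ku}
\end{align}
Moreover $\xi_2,\xi_3\le1+o(1)$ by \eqref{eq:sub}, since $x_2,x_3=o(1)$. We claim that
\begin{align}
p_2\le1-m\quad&\Longrightarrow\quad t\le2M\sqrt N\delta,\label{eq:I1}\\
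p_2\le1+m\ \mbox{ and }\ \lambda\in J\cup U^+\quad&\Longrightarrow\quad \hat a\le3(M\delta+\eps t_+).\label{eq:I2}
\end{align}
Suppose that $p_2\le1-m$ and $t>2M\sqrt N\delta$. Then $\sum_kw_k\le L$ by \eqref{eq:row3}, so $\bar\xi\le1+\lambda L/N=1+o(\eps)$. Now \eqref{eq:ku} gives $\xi^u_k<1$, and thus $u_k\le0$, for all $k$. This contradicts $t>0$ and proves \eqref{eq:I1}. Under the hypothesis of \eqref{eq:I2}, we get $\xi_3\le1-3m+2m+o(1)<1$ from \eqref{eq:marg} and \eqref{eq:k3}. Hence $x_3\le0$, and the second row gives $c_2h_2\ge-M\delta-\eps t_+$. This proves \eqref{eq:I2}.

\smallskip\noindent\emph{Step 3: weights in $U^-$.}
Here $\gamma_3(\lambda)\ge3m$, so \eqref{eq:k3} implies $p_2\le1-m$. Assertion (a) follows from \eqref{eq:I1}, \eqref{eq:E2}, \eqref{eq:ahat} and \eqref{eq:small}.

\smallskip\noindent\emph{Step 4: weights in $U^+$.}
We first improve the bound for $p$ by means of a source element. Let
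\[
q:=\Big(1+\lambda B,\ q_2,\ \Big(1+\frac{\lambda L}{N}\Big)\one,\ 0,\ 0\Big),\qquad
q_2:=\frac{1+\lambda a-b_2(1+\lambda B)}{c_2}=1+\frac{\lambda a-\gamma_2(\lambda)}{c_2}.
\]
Then $0<q_2\le1-m$. On the support of $z$, the components of $D^*q$ equal $1+\lambda z_k$. Its third component is $b_3(1+\lambda B)+c_3q_2$, which lies in $[-1,1]$ by \eqref{eq:id} and \eqref{eq:marg}. Its $u$-components equal $\eps q_2+(1-\eps)(1+\lambda L/N)$, which lies in $[0,1]$ by \eqref{eq:lim}. Thus $D^*q\in\partial P_\lambda(z)$, and
\[
\Delta\le\|q\|\,\|Dh\|\le C\sqrt N\delta .
\]
By \eqref{eq:hyp} we obtain $\|p\|\le C\sqrt N$, so $\sigma p_4=o(1)$. Now \eqref{eq:k2} and $\gamma_2(\lambda)\ge3m$ imply $p_2\le1-m$. Both \eqref{eq:I1} and \eqref{eq:I2} apply, and \eqref{eq:E2} gives $\|h\|_1\le C\sqrt N\delta\le C\delta^{d/r}$. This completes the proof of (a).

\smallskip\noindent\emph{Step 5: the lower bound.}
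Let $\lambda\in J$ and $\delta=\varrho$. With $\tilde t:=c_2L/2\le L$ we define
\[
\tilde z:=z+\Big(\frac{b_2a}{2},\ -\frac a2,\ 0,\ \frac{\tilde t}{N}\one,\ -\frac{(1-\eps)\tilde t}{N}\one\Big).
\]
The first three rows of $D(\tilde z-z)$ vanish, the fourth is $-\varrho/2$, and the fifth has norm $o(\varrho)$. So $\|D(\tilde z-z)\|\le\varrho$. All components of $\tilde z$ are nonnegative, and therefore
\[
P_\lambda(\tilde z)-P_\lambda(z)=(1+\lambda B)\frac{b_2a}{2}-\frac a2+\eps\tilde t+\Ord\Big(a^2+\frac{L^2}{N}\Big)
=\frac a2\,\gamma_2(\lambda)+o(a).
\]
Since $\varrho=o(a)$, the hypothesis of (b) and \eqref{eq:marg} give
\begin{equation}\label{eq:gain}
\Delta\ge\tfrac32\,ma-o(a).
\end{equation}

Suppose that $t\le L/2$. The third row and \eqref{eq:lim} then show that $w_k\ge L/(2N)-M\varrho>0$ for all $k$, so $\bar\xi\ge1$. For some $k$ we have $u_k\le L/N$, and hence $\xi^u_k\le1+o(\eps)$. By \eqref{eq:ku} this forces $p_2\le1+o(1)$. From \eqref{eq:I2} and \eqref{eq:E1} we get
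\[
\Delta\le9\eps t_++C\sqrt N\varrho=9\eps t_++o(a),
\]
and comparison with \eqref{eq:gain} yields $t\ge mL/9$. In all cases, then, $\|h\|_1\ge t\ge\min\{\frac12,\frac m9\}\varrho^d$. For small $\varrho$ this is at least $\varrho^{\,d+1/M}$.
\end{proof}

\section{Characterization of the rate profiles}\label{s5}

We shall realize a prescribed profile by a direct sum of model problems that act at widely separated noise levels. The intervals $J$ and $U$ are supplied by the following lemma.

\begin{lemma}\label{lem:cover}
Let $\omega:\R\to[0,1]$ vanish somewhere, and let $\{\omega>c\}$ be an $F_\sigma$-set for every $c\ge0$. Then there are numbers $d_n\in(0,1)$, compact intervals $J_n$ and bounded open intervals $U_n\supset J_n$, $n\in\N$, with the following properties.
\begin{itemize}
\item[(a)] Each $J_n$ contains a point at which $\omega\le d_n$.
\item[(b)] If $d\in(0,1)$ is rational and $\omega(\lambda)\le d$, then infinitely many $n$ satisfy $\lambda\in J_n$ and $d_n=d$.
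\item[(c)] If $c<\omega(\lambda)$, then only finitely many $n$ satisfy $\lambda\in U_n$ and $d_n\le c$.
\end{itemize}
\end{lemma}

\begin{proof}
Every open set $O\subset\R$ is a countable union of compact intervals $J$ that have bounded open neighbourhoods $U\subset O$, with each point lying in only finitely many of the $U$. Indeed, in each component of $O$ take a strictly increasing sequence $(t_l)_{l\in\mathbb Z}$ tending to the two endpoints, and use $J=[t_l,t_{l+1}]$ and $U=(t_{l-1},t_{l+2})$.

Let $\theta_1,\theta_2,\dots$ enumerate the rational numbers in $(0,1)$. Write $\{\omega\le\theta_i\}=\bigcap_kO_{i,k}$ with open sets $O_{i,k}$ that decrease in $k$. For $i\le k$ the open set
\[
O'_{i,k}:=\bigcap\{O_{j,k}:\ j\le k,\ \theta_j\ge\theta_i\}
\]
contains $\{\omega\le\theta_i\}$. Cover it as above, and keep the triples $(\theta_i,J,U)$ for which $J$ meets $\{\omega\le\theta_i\}$. We arrange the triples from all pairs $i\le k$ in one sequence, retaining repetitions. Then (a) and (b) hold.

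For (c) it suffices to consider $c=\theta_j<\omega(\lambda)$. There is $k_0\ge j$ such that $\lambda\notin O_{j,k}$ for $k\ge k_0$. Then $\lambda\notin O'_{i,k}$ whenever $k\ge k_0$ and $\theta_i\le c$. Each of the finitely many pairs $i\le k<k_0$ contributes only finitely many intervals $U$ that contain $\lambda$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\tau>1$, $\omega:[0,\infty)\to[0,1]$ and $\omega^*:=\sup\omega$. The function $\omega$ is the rate profile of some pair $(A,\xdag)$ satisfying Assumption~\ref{ass} if and only if
\begin{itemize}
\item[(i)] $\{\omega>c\}$ is an $F_\sigma$-set for every $c\ge0$, and
\item[(ii)] $\omega(\lambda)\ge\frac12\,\omega^*\min\{\omega(\lambda_0),\omega(\lambda_1)\}$ whenever $0\le\lambda_0<\lambda<\lambda_1$.
\end{itemize}
In this case the pair can be chosen independently of $\tau$, with $A$ compact and $\xdag\in\1\setminus\ell^0$.
\end{theorem}

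\begin{proof}
Necessity is Proposition~\ref{pro:nec}. Conversely, let (i) and (ii) hold. Both properties persist when we extend $\omega$ by zero to $\R$. If $\omega\equiv0$, we redefine $\omega^*:=1$, which does not affect (ii). Take $(d_n,J_n,U_n)$ from Lemma~\ref{lem:cover}.

\smallskip\noindent\emph{Step 1: the exponents.}
By (ii) and Lemma~\ref{lem:cover}(a), the function $\omega$ cannot exceed $2d_n/\omega^*$ on both sides of $U_n$. We label the components of $\R\setminus U_n$ so that
\[
\omega\le\min\{\omega^*,2d_n/\omega^*\}=:\mu_n\quad\mbox{on }U_n^- .
\]
Put $r_n:=\max\{d_n,\mu_n/2\}$. Then $d_n\le r_n<1$, $d_n/r_n\ge\omega^*$ and $2r_n<1+d_n$. Moreover,
\[
2r_n\ge\mu_n,\qquad 1+d_n-r_n\ge1-r_n(1-\omega^*)\ge\omega^*\ge\mu_n .
\]
Hence there is $s_n\ge\mu_n-1/n$ such that $d_n,r_n,s_n$ satisfy \eqref{eq:exp}. Let $\vartheta_n$ be the corresponding function from Lemma~\ref{lem:block}(a). It equals $d_n$ on $U_n$ and is at least $\omega-1/n$ outside $U_n$. By Lemma~\ref{lem:cover}(c),
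\begin{equation}\label{eq:liminf}
\liminf_{n\to\infty}\vartheta_n(\lambda)\ge\omega(\lambda)\quad\mbox{for all }\lambda .
\end{equation}

\smallskip\noindent\emph{Step 2: the operator.}
We choose model problems $(D_n,z^{[n]})$ with these intervals and exponents recursively, starting with $\varrho_0:=1$. Suppose that the first $n-1$ have been chosen. Since they are injective and finite dimensional, there is $K_n\ge0$ such that
\[
\sum_{j<n}\|h^{[j]}\|_1\le K_n\Big(\sum_{j<n}j^{-2}\|D_jh^{[j]}\|^2\Big)^{1/2}
\]
for all vectors $h^{[j]}$. Take $M_n\ge(n+1)^2(K_n+4)$ with $U_n\subset[-M_n,M_n]$, and put
\begin{equation}\label{eq:Bn}
B_n:=\min\Big\{\frac{1}{4M_n},\ \varrho_{n-1},\ \big(2M_n(1+C_{M_n})\big)^{-n}\Big\}.
\end{equation}
Here we use that the constant $C_M$ does not depend on $B$. Finally, take $\varrho_n\le B_n/2$ so small that Lemma~\ref{lem:block} applies and that \eqref{eq:D} gives $\|D_n\|\le4$ and $\|z^{[n]}\|_1\le2B_n$.

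We split $x\in\2$ into consecutive blocks $x^{[n]}$ of the appropriate lengths and define
\[
Ax:=\big(n^{-1}D_nx^{[n]}\big)_{n\in\N}\in Y:=\2,\qquad \xdag:=\big(z^{[n]}\big)_{n\in\N}.
\]
The operator $A$ is compact and injective, so its range is not closed. Assumption~\ref{ass}(c) holds because every $D_n^*$ is surjective. As $B_{n+1}\le B_n/2$, we have $\xdag\in\1\setminus\ell^0$. Also $\|\xdag\|_\infty\le1$. The construction does not involve $\tau$.

\smallskip\noindent\emph{Step 3: the upper bound for the error.}
Fix $\lambda\ge0$ and $\tau>1$. Let $n$ be so large that $\lambda\le n$, $1+1/n\le\tau\le n$ and $B_n<\delta_0$, and let $B_{n+1}\le\delta\le B_n$. For data with $\|\yd-y\|\le\delta$, take $x=\xld$, $h$ and $p$ from Proposition~\ref{pro:basic}. Then
\begin{equation}\label{eq:others}
\sum_{j<n}\|h^{[j]}\|_1+\sum_{j>n}\|z^{[j]}\|_1\le(n+1)K_n\delta+4B_{n+1}\le\frac{M_n\delta}{n+1}.
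\end{equation}
The numbers $\Delta_j:=P_\lambda(z^{[j]})-P_\lambda(x^{[j]})$ satisfy
\[
\Delta_j\le(n+1)\|h^{[j]}\|_1\qquad\mbox{and}\qquad \Delta_j\le(n+1)\|z^{[j]}\|_1-\|x^{[j]}\|_1 .
\]
We use the first bound for $j<n$ and the second for $j>n$ to get
\begin{equation}\label{eq:rest}
\sum_{j\ne n}\Delta_j\le M_n\delta-\sum_{j>n}\|x^{[j]}\|_1 .
\end{equation}
By \eqref{eq:basic} we have $\delta\|p\|/n\le\sum_j\Delta_j$, and thus
\begin{equation}\label{eq:red}
\frac\delta n\|p\|+\sum_{j>n}\|x^{[j]}\|_1\le\Delta_n+M_n\delta .
\end{equation}
In addition, $\|D_nh^{[n]}\|\le n(\tau+1)\delta\le M_n\delta$. So $x^{[n]}$ and the $n$th block of $p/n$ satisfy \eqref{eq:hyp} for the $n$th model problem. From \eqref{eq:others}, \eqref{eq:red}, Lemma~\ref{lem:block}(a) and \eqref{eq:Bn} we conclude that
\[
\|h\|_1\le2M_n\delta+(n+2)\|h^{[n]}\|_1\le2M_n(1+C_{M_n})\,\delta^{\vartheta_n(\lambda)}\le\delta^{\vartheta_n(\lambda)-1/n}.
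\]
The intervals $[B_{n+1},B_n]$ cover all small $\delta$, so \eqref{eq:liminf} gives $\kappa(\lambda)\ge\omega(\lambda)$.

\smallskip\noindent\emph{Step 4: the lower bound for the error.}
Let $n$ be as in Step~3, and suppose that $\lambda\in J_n$. Take $\delta=\varrho_n\in[B_{n+1},B_n]$ and $\yd=y$. If $\|D_n(\tilde z-z^{[n]})\|\le\varrho_n$, then replacing the $n$th block of $\xdag$ by $\tilde z$ gives a feasible element for \eqref{eq:mor}. The minimality of $x$ and \eqref{eq:rest} imply
\[
P_\lambda(x^{[n]})\le P_\lambda(\tilde z)+\sum_{j\ne n}\Delta_j\le P_\lambda(\tilde z)+M_n\varrho_n .
\]
Lemma~\ref{lem:block}(b) now yields $\E_\lambda(\varrho_n)\ge\varrho_n^{\,d_n+1/M_n}$. Since $M_n\to\infty$, Lemma~\ref{lem:cover}(b) shows that $\kappa(\lambda)\le d$ for every rational $d\in(0,1)$ with $d\ge\omega(\lambda)$. Together with $\kappa\le1$ this gives $\kappa(\lambda)\le\omega(\lambda)$.
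\end{proof}

\begin{example}\label{ex:interval}
By (ii), the weights that give some H\"older rate always form an interval. Conversely, the indicator function of any interval $I\subset[0,\infty)$ satisfies (i) and (ii). Hence there is a problem for which the error is $\Ord(\delta^c)$ for all $c<1$ if $\lambda\in I$, while no H\"older rate holds if $\lambda\notin I$. The choice $I=(0,\infty)$ gives the largest possible gap in favour of the elastic net, and $I=\{0\}$ gives the largest possible gap in favour of $\1$-regularization. For $I=\{1\}$, a single point of the discrepancy curve has an almost linear rate and no other point has a H\"older rate.
\end{example}

\begin{example}
Let $0<\mu\le\omega^*\le1$, and let $\omega$ equal $\mu$ on $[0,1)$, $\mu\omega^*/2$ at $\lambda=1$, and $\omega^*$ on $(1,\infty)$. This is a rate profile, so equality occurs in \eqref{eq:three} for all admissible values of the supremum and the minimum. In particular, all weights but one may have the exponent $\omega^*$ while the remaining weight has the exponent $(\omega^*)^2/2$.
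\end{example}

\begin{example}
Condition (ii) holds for every function with values in $[\frac12,1]$. Thus there is a problem with $\kappa=1$ at all rational weights and $\kappa=\frac12$ at all irrational weights. The two values cannot be interchanged, since by Baire's theorem the positive irrational numbers do not form an $F_\sigma$-set.
\end{example}

\begin{remark}
Take $I=\{0\}$ in Example~\ref{ex:interval}. Then $\1$-regularization with the discrepancy principle converges almost linearly for every $\tau>1$. Nevertheless, by Proposition~\ref{pro:vi}, inequality \eqref{eq:vi} fails for all $\lambda_0\ge0$, $c_0>0$ and $g(t)=Ct^c$ with $0<c\le1$. Under Assumption~\ref{ass} alone there is therefore no converse theorem that leads from H\"older rates in the $\1$-norm to such an inequality, even with an arbitrary loss in the exponent. This does not conflict with \cite{Fle18} or \cite{MH21}, which concern another error measure and a restricted class of operators, respectively.
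\end{remark}

\section{Conclusions}

For elastic-net regularization with the discrepancy principle and $\tau>1$, we have characterized how the H\"older exponent of the worst-case $\1$-error can vary with the weight. Variational inequalities of the type used in \cite{BFH13,CHZ17} give rates that hold for all weights, and a single weight can improve on them from no H\"older rate to an almost linear one. Between two weights with H\"older rates the loss is limited by the sharp inequality \eqref{eq:three}. Our examples have widely separated scales. We have not determined which profiles remain possible when power-type bounds on $\xdag$ and $\|f^{(k)}\|$ are prescribed, when the error is measured in $\2$, or when $\alpha$ is chosen by the Lepski{\u\i} principle.

\end{document}
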